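\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\noindent{\it #1.} }{\hfill Q.E.D.\par\bigskip}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\ba}{\mathbf a}
\newcommand{\bt}{\mathbf t}
\newcommand{\bx}{\mathbf x}

\begin{document}

\title{Mixing of degree-two Markov chains for Segre--Veronese configurations with nested and crossing restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aoki, Hibi, Ohsugi and Takemura showed that conditional tests of independence in group-wise selections can be run with moves of degree two. We study how long such chains must run. Suppose that $n$ individuals select $\tau$ items each and that any two restricted groups are disjoint or nested. We prove that the relaxation time is at most $(n\tau)^{O(\ell)}$, for every value of the sufficient statistic and all log-concave weights on the group counts. Here $\ell$ is at most the depth of the nesting and at most logarithmic in the number of groups. The bound is therefore polynomial for bounded depth, which includes the entrance examination and Hardy--Weinberg models, and is always quasi-polynomial. In contrast, if each group may cross just one other group, then already at depth three every chain with moves of degree $o(n)$ can need time exponential in $n$, although the quadratic Gr\"obner basis still exists.
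\end{abstract}

\section{Introduction}

An examinee chooses subjects for an entrance examination. The subjects are divided into groups and subgroups, and the rules limit how many may be taken from each. Given the choices of many examinees, we want to test whether the popularity of the individual subjects explains the observed combinations. The exact test compares the data with random data in which each subject is chosen equally often as in the sample. The same problem arises in genetics, where the items are alleles, the groups are loci, and a lethal homozygote is a further restriction.

The standard way to produce the random data is the Markov chain method of Diaconis and Sturmfels (1998). Aoki et al.\ (2010), extending Sturmfels (1996) and Ohsugi and Hibi (2000), treated restrictions which are bounds on intervals of items. These define a Segre--Veronese configuration. They proved that sorting the choices of two individuals gives a quadratic Gr\"obner basis, so that moves involving two individuals at a time connect every conditional sample space. To rely on the resulting test one also needs the chain to converge in a reasonable time. Connectivity does not imply this; see Windisch (2016) and the survey of Almendra-Hern\'andez et al.\ (2024) for the mixing problem for Markov bases.

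In this paper we show that the answer depends on whether the groups cross. If they do not, the chain which resamples two individuals has polynomial relaxation time for every bounded depth of nesting, and quasi-polynomial relaxation time for any depth (Theorem 1). The numbers of individuals, items and groups may all grow, and nothing is assumed about the margins. The bound passes to the chain of Aoki et al.\ with an extra factor, the square of the number of cells. If groups cross, even in a very limited way, every chain with moves of low degree can be exponentially slow (Theorem 2). Thus a squarefree quadratic Gr\"obner basis does not by itself give a usable test.

The closest earlier results concern the squarefree Veronese configuration, which has no proper groups. Its data are binary matrices with equal row sums. Rapid mixing for these is due to Mikl\'os et al.\ (2013), and Fu et al.\ (2026) obtained a sharp bound for arbitrary row sums. The latter proof follows Caputo (2008) and needs a sharp inequality for three rows, which is false in our setting (Section 7). For nested groups, connectivity by exchanges of single items is known in the matroid case (Laso\'n and Micha\l ek, 2014), but we know of no general bound on mixing. Recently Chen and Liu (2026) and OpenAI (2026a,b) gave polynomial-time algorithms for common bases of two matroids and for integer flows, and these can sample our unweighted nested models. They pass through infeasible states and learn auxiliary weights, and they do not analyze the chain of a Markov basis.

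We use two ideas from this literature. One is the transport argument of OpenAI (2026a,b) for the Lorentzian polynomials of Br\"and\'en and Huh (2020). The other is the repair of nearly feasible states, which goes back to Jerrum and Sinclair (1990). We combine them with a probabilistic form of sorting, obtained from the discrete Pr\'ekopa--Leindler inequality of Klartag and Lehec (2019), which allows us to cut the tree of groups at polynomial cost.

Section 2 describes the models and Section 3 the chains. Section 4 gives a variance inequality for tables. We prove the upper bound in Section 5 and construct the slow examples in Section 6. Section 7 contains some discussions.

\section{Nested group-wise selections}

\subsection{Configurations and weights}

Let $[d]=\{1,\dots,d\}$ be the set of items, where $d\ge2$, and fix $\tau\ge2$. A {\em selection} is a vector $\ba\in\NN^d$ with sum $\tau$. We write $\ba(S)=\sum_{p\in S}a_p$. We are given a family of intervals of $[d]$, called {\em groups}, which by convention contains $[d]$ and all singletons. Each group $S$ has a lower and an upper bound for $\ba(S)$, both between $0$ and $\tau$. The selections obeying all bounds form a {\em Segre--Veronese configuration} $A$. Its elements are the {\em cells}, and $\nu=|A|$.

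A nonnegative function $w$ on $\ZZ$ is {\em log-concave} if its support is an interval and $w(k)^2\ge w(k-1)w(k+1)$ for all $k$. Then
\begin{equation}\label{eq:lc}
w(k)w(k')\le w(k+1)w(k'-1)\qquad(k<k').
\end{equation}
For each group $S$ let $w_S$ be a known log-concave function, supported on the permitted values of $\ba(S)$. The null model gives the cell $\ba$ a probability proportional to
\[
h(\ba)\prod_p q_p^{a_p},\qquad h(\ba)=\prod_S w_S(\ba(S)),
\]
where the $q_p$ are unknown parameters.

Two groups {\em cross} if they meet and neither contains the other. The configuration is {\em nested} if no two groups cross. Let $M$ be the number of groups with at least two items. The {\em depth} is the largest number of such groups in a chain under inclusion. Put
\[
\ell=\min\{\text{depth},\ 1+\log_2M\}.
\]

\subsection{The examination and Hardy--Weinberg models}

All models fitted by Aoki et al.\ (2010) are nested and have depth at most three. In the complete independence model for the National Center Test, the chains have the form ``all subjects, Science, Science 1'', and $h\equiv1$ on $A$. The group-wise and genotype-wise independence models take one item from each of several disjoint groups. In the Hardy--Weinberg model each locus is a group with count exactly two, and $h(\ba)$ is proportional to $\prod_p1/a_p!$. A lethal homozygote adds the bound $a_p\le1$ and does not change the depth.

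\section{Conditional tests and Markov chains}

Record the selections of $n\ge2$ individuals as the rows $X_1,\dots,X_n$ of a table $X$. The sufficient statistic is the vector $\bt$ of column sums. Let $\Omega$ be the set of tables with rows in $A$ and column sums $\bt$, assumed nonempty. The conditional distribution on $\Omega$ is
\[
\pi(X)\propto\prod_{i=1}^nh(X_i).
\]
The frequency vector $\bx$ of the rows then has the usual distribution $\bar\pi(\bx)\propto\prod_\ba h(\ba)^{x(\ba)}/x(\ba)!$ on the fiber of $\bt$.

Describe a selection by its partial sums $\eta_p=a_1+\dots+a_p$, $1\le p<d$. {\em Sorting} replaces two selections $\eta,\eta'$ by the coordinatewise floor and ceiling of their average. On each interval the two new counts have the same sum as the old ones, and they differ by at most one. This observation underlies the Gr\"obner basis of Aoki et al.\ (2010). Together with (\ref{eq:lc}), it shows that every product $\psi$ of log-concave functions of interval counts satisfies
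\begin{equation}\label{eq:mid}
\psi(\eta)\psi(\eta')\le\psi\Bigl(\Bigl\lfloor\frac{\eta+\eta'}2\Bigr\rfloor\Bigr)\,\psi\Bigl(\Bigl\lceil\frac{\eta+\eta'}2\Bigr\rceil\Bigr).
\end{equation}

We consider three chains with moves of degree two.
\begin{itemize}
\item The {\em pair chain} picks two rows uniformly and resamples them from $\pi$ given the other rows. For a nested configuration one step takes $O(d\tau^2)$ arithmetic operations, by convolution along the tree of groups. The cells need not be listed.
\item The {\em exchange chain} picks uniformly an ordered pair of rows and an ordered pair of items occurring in $\bt$. It proposes that the rows trade one copy of these items, and applies the Metropolis rule.
\item The {\em sorting chain} of Aoki et al.\ runs on frequency vectors. It picks uniformly an unsorted pair of cells and a sign. It proposes the move which sorts this pair, or its negative, and applies the Metropolis rule for $\bar\pi$.
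\end{itemize}

The {\em relaxation time} of a reversible chain is the inverse of its spectral gap. It is the least $R$ such that $\Var F\le\frac R2\,\EE(F(X^0)-F(X^1))^2$ for all $F$, where $X^0,X^1$ are consecutive states in equilibrium.

\section{A variance inequality for tables}

We need the following facts from Br\"and\'en and Huh (2020). Lorentzian polynomials are certain homogeneous polynomials with nonnegative coefficients. We call a finitely supported function $W$ on $\NN^k$ a {\em Lorentzian weight} if $\sum_yW(y)z^y/y!$ is Lorentzian.
\begin{enumerate}
\item[(L1)] The Hessian of a Lorentzian quadratic has at most one positive eigenvalue. Derivatives in nonnegative directions, nonnegative linear substitutions and polarization preserve the Lorentzian property (Theorem 2.10, Corollary 2.11, Proposition 3.1).
\item[(L2)] A multi-affine Lorentzian polynomial is a limit of such polynomials in which all squarefree monomials of its degree have positive coefficients (Definition 2.1, Corollary 3.5).
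\item[(L3)] A convolution of Lorentzian weights is a Lorentzian weight (Corollary 3.8). This includes products in disjoint sets of variables. By (L1), fixing some coordinates also gives a Lorentzian weight.
\item[(L4)] On the vectors $y\in\NN^k$ with a given sum, a product of log-concave functions of sums $y(S)$ over noncrossing sets $S$ is a Lorentzian weight. Indeed its logarithm is M-concave (Murota, 2003, Section 6.3), so Theorem 3.14 applies.
\end{enumerate}

The next lemma is a version of the transport argument of OpenAI (2026a), and the binary encoding in Proposition 1 is that of OpenAI (2026b). We claim no novelty for these methods, but prove the precise statements we need.

Let $P_1,\dots,P_k$ be disjoint two-element sets. Let $\cT$ be the family of their transversals, and $\cT_s$ the family of transversals of all pairs except $P_s$. We write $u+\alpha$ for $u\cup\{\alpha\}$.

\begin{lemma}\label{lem:transport}
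Let $g=\sum_Ug(U)z^U$ be a multi-affine Lorentzian polynomial of degree $k$ in variables indexed by $P_1\cup\dots\cup P_k$. Let $\Phi$ be a real function on the $k$-element subsets, and put
$\delta(u)=\min_a\sum_{\alpha\notin u}g(u+\alpha)(\Phi(u+\alpha)-a)^2$. Then
\[
\min_a\sum_{U\in\cT}g(U)(\Phi(U)-a)^2\le2k\sum_{s=1}^k\sum_{u\in\cT_s}\delta(u).
\]
\end{lemma}

\begin{pf}
Both sides are continuous in $g$, so by (L2) we may take all coefficients positive. We use induction on $k$, the case $k=0$ being trivial. To {\em sum out} a pair means to apply the sum of its two partial derivatives and then set its variables to zero.

Let $Z$ be the total weight of $\cT$. Let $Z_{rs}$ be the total weight of the sets which contain $P_r$, miss $P_s$ and meet each other pair once. Sum out all pairs but $P_r,P_s$, and identify the two variables in each remaining pair. By (L1), $4Z_{rs}Z_{sr}\le Z^2$. Do the same with three pairs $P_q,P_r,P_s$, and differentiate in the variable of $P_q$. The resulting Hessian is
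\[
\begin{pmatrix}0&2Z_{qs}&2Z_{qr}\\2Z_{qs}&2Z_{rs}&Z\\2Z_{qr}&Z&2Z_{sr}\end{pmatrix}.
\]
It has exactly one positive eigenvalue, so its determinant is nonnegative. This gives $Z_{qr}Z_{rs}\le ZZ_{qs}$. Hence the relation $Z_{rs}>Z$ is a strict partial order, and after renumbering we have $Z_{1s}\le Z$ for all $s>1$.

Write $P_1=\{x,y\}$. Let $Z_x,Z_y$ be the weights of the transversals containing $x$ and $y$, and let $\Phi_x,\Phi_y$ be the corresponding weighted means of $\Phi$. For $u\in\cT_1$ let $u_s$ be its element in $P_s$, and let $\bar u_s$ be the other element of $P_s$. We define numbers $\lambda_\alpha(u)$, $\alpha\notin u$, starting with $\lambda_x=1/Z_x$ and $\lambda_y=-1/Z_y$. The number $\lambda_{\bar u_s}$ will depend only on $u_2,\dots,u_s$. We maintain, for each value of this prefix,
\begin{equation}\label{eq:balance}
\sum_{u\text{ extending the prefix}}\ \sum_{\alpha\in\{x,y,\bar u_2,\dots,\bar u_s\}}\lambda_\alpha(u)g(u+\alpha)=0.
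\end{equation}
This holds for $s=1$.

For $s>1$ fix $u_2,\dots,u_{s-1}$ and write $P_s=\{p,p'\}$. Differentiate $g$ in $u_2,\dots,u_{s-1}$, sum out the pairs after $P_s$, and let $H$ be the Hessian of the resulting quadratic. Let $\lambda$ be the vector of the numbers already defined, with zeros at $p,p'$. Put $\mu=\lambda^\top He_p$ and $\gamma=H_{pp'}>0$. By (\ref{eq:balance}) for $s-1$ we have $\lambda^\top He_{p'}=-\mu$. Set $\lambda_{\bar u_s}=-\mu/\gamma$ if $u_s=p$, and $\lambda_{\bar u_s}=\mu/\gamma$ if $u_s=p'$. This gives (\ref{eq:balance}) for $s$.

The vector $\lambda+(\mu/\gamma)(e_p-e_{p'})$ is $H$-orthogonal to $e_p+e_{p'}$, which has positive square. Its own square is therefore nonpositive, that is,
\[
2\mu^2/\gamma\le-\lambda^\top H\lambda.
\]
Sum this over the prefixes. The left side becomes $\sum_u\lambda_{\bar u_s}^2g(u+\bar u_s)$. On the right, consider a term indexed by $\bar u_r$ and an element of an earlier pair. Flipping $u_r$ reverses the sign of $\lambda_{\bar u_r}$ and changes neither the other coefficient nor the set at which $g$ is evaluated. These terms cancel. What remains is $2Z_{1s}/(Z_xZ_y)$. Since $1/Z_x+1/Z_y=Z/(Z_xZ_y)$, we obtain
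\[
\sum_{u\in\cT_1}\sum_{\alpha\notin u}\lambda_\alpha(u)^2g(u+\alpha)\le\frac{2kZ}{Z_xZ_y}.
\]

The same cancellation, together with (\ref{eq:balance}) for $s=k$, shows that for any numbers $a_u$,
\[
\Phi_x-\Phi_y=\sum_{u\in\cT_1}\sum_{\alpha\notin u}\lambda_\alpha(u)g(u+\alpha)(\Phi(u+\alpha)-a_u).
\]
By the Cauchy--Schwarz inequality, $(Z_xZ_y/Z)(\Phi_x-\Phi_y)^2\le2k\sum_{u\in\cT_1}\delta(u)$. This bounds the sum of squares between the two classes of transversals. The sums of squares within the classes are bounded by the terms with $s>1$, by induction applied to $\partial_xg|_{z_y=0}$ and $\partial_yg|_{z_x=0}$.
\end{pf}

\begin{proposition}\label{prop:table}
Let $W_1,\dots,W_m$ be Lorentzian weights supported in $\{0,\dots,\tau\}^n$. For an $n\times m$ table $Y$ with columns $Y_c$, put $W(Y)=\prod_cW_c(Y_c)$. Let $\mathcal Y(r)$ be the set of nonnegative integer tables with row sums $r$. Then for every real function $\Phi$ on tables,
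\[
\min_a\sum_{Y\in\mathcal Y(r)}W(Y)(\Phi(Y)-a)^2\le2nm^2\tau^3\sum_{i,j,j',c}\ \sum_{Y\in\mathcal Y(r-e_i)}\Delta(Y+e_{jc},Y+e_{j'c}),
\]
where $\Delta(Y,Y')=\min\{W(Y),W(Y')\}(\Phi(Y)-\Phi(Y'))^2$.
\end{proposition}

\begin{pf}
We may assume that $W$ does not vanish on all of $\mathcal Y(r)$. For tables $Y,\bar Y$ with entries in $\{0,\dots,\tau\}$, put
\[
G(Y,\bar Y)=W(Y)\prod_i\mathbf 1\Bigl[\sum_c\bar Y_{ic}=m\tau-r_i\Bigr].
\]
By (L3) and (L4) this is a Lorentzian weight of degree $nm\tau$. Polarize each variable into $\tau$ copies, and pair the copies for $Y_{ic}$ with those for $\bar Y_{ic}$. After scaling, a set of copies with counts $(Y,\bar Y)$ has coefficient $G(Y,\bar Y)\theta(Y,\bar Y)$, where
\[
\theta(Y,\bar Y)=\prod_{i,c}(\tau-Y_{ic})!\,(\tau-\bar Y_{ic})!/\tau!.
\]
Give this set the value $\Phi(Y)$, and apply Lemma \ref{lem:transport} with $k=nm\tau$. The transversals with a given $Y\in\mathcal Y(r)$ have total weight $W(Y)$ and all others have weight zero, so the left sides agree.

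A set $u\in\bigcup_s\cT_s$ has counts with $Y+\bar Y=\tau$ in every position except one, say $(i,c_0)$, where the sum is $\tau-1$. Collecting the unused copies of each variable gives
\[
\delta(u)=\theta(Y,\bar Y)\min_a\sum_\alpha G((Y,\bar Y)+e_\alpha)\bigl(\Phi((Y,\bar Y)+e_\alpha)-a\bigr)^2,
\]
where $\alpha$ runs over the original variables. The sum of $\theta$ over the sets $u$ with these counts is $(Y_{ic_0}+1)(\bar Y_{ic_0}+1)\le\tau^2$.

Each factor of $G$ is homogeneous, so all $\alpha$ with nonzero weight belong to one factor. If this is an indicator, $\Phi$ does not vary and $\delta(u)=0$. If it is $W_c$, then $Y\in\mathcal Y(r-e_i)$. Taking for $a$ the value at a term of largest weight bounds the minimum by $\sum_{j,j'}\Delta(Y+e_{jc},Y+e_{j'c})$. For given $Y$ there are at most $m$ choices of $c_0$, and the inequality follows.
\end{pf}

\section{Relaxation time for nested configurations}

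\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every nested Segre--Veronese configuration, all log-concave weights $w_S$, every $n\ge2$ and every feasible $\bt$, the pair chain and the exchange chain have relaxation time at most $(n\tau)^{C\ell}$. The sorting chain has relaxation time at most $\nu^2(n\tau)^{C\ell}$.
\end{theorem}

The pair chain has nonnegative spectrum. Started at $X$, it is therefore within total variation distance $\varepsilon$ of $\pi$ after $(n\tau)^{C\ell}\log(1/(\varepsilon\pi(X)))$ steps (Levin and Peres, 2017, Chapter 12). For $h\equiv1$ and for $h=\prod_p1/a_p!$ we have $\pi(X)\ge(n\tau)^{-n\tau}$. So for the models of Section 2.2, independent runs from the observed data estimate any conditional $P$-value to within $\varepsilon$ in a number of steps polynomial in $n$, $\tau$ and $1/\varepsilon$.

The proof uses two recursions on the tree of groups. The first reduces $n$ rows to three rows, and the second reduces three rows to two.

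\subsection{The tree and conditional variances}

Delete the items with $t_p=0$ and merge groups which become equal. This does not increase $\ell$, and now $d\le n\tau$. We may assume that $d\ge2$ still holds. Join each group to the smallest group properly containing it. We obtain a tree $T$ whose leaves are the items and which has $M$ inner vertices.

Each edge $e$ splits the items into two {\em sides}, whose counts add up to $\tau$. Up to a constant, $h$ is a product of factors $w_e$, and $w_e$ is a log-concave function of the count on either side of $e$, supported in $\{0,\dots,\tau\}$. We use only this unrooted description. It defines a model on any tree whose leaves are the items.

Let $N$ be any number with $N\ge\max\{n,d,\tau\}$. We write $f\lesssim g$ if $f\le N^{C_0}g$ for an absolute constant $C_0$. Fix a function $F$ on $\Omega$. For a set $U\subset[n]\times[d]$ of positions, put
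\[
D(U)=\EE\,\Var(F\mid\text{the entries outside }U).
\]
This is increasing in $U$. A {\em $U$-class} is the set of tables with given entries outside $U$. For $I\subset[n]$ write $D_I=D(I\times[d])$, and call the corresponding classes {\em $I$-classes}. Put $\cE=\sum_{|I|=2}D_I$. The relaxation time of the pair chain is $\binom n2\sup_F\Var F/\cE$. Until Section 5.5 we assume $n\ge3$.

A {\em block} is a connected, possibly empty, set $B$ of inner vertices. Its {\em boundary edges} join it to other inner vertices. Let $L(B)$ be the set of leaves adjacent to $B$, and put
\[
V(B)=D([n]\times L(B)).
\]
Thus $V(\emptyset)=0$, and $V(B)=\Var F$ when $B$ consists of all inner vertices.

Once an inner vertex $v$ is chosen, $S_e$ denotes the side of $e$ away from $v$. For a set $J$ of edges at $v$, put $S_J=\bigcup_{c\in J}S_c$. If $v\in B$ and $c$ is an edge at $v$, then $B_c$ is the part of $B$ beyond $c$.

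\begin{proposition}\label{prop:vertex}
For every block $B$ and every $v\in B$,
\[
V(B)\lesssim\max D\bigl((I\times S_J)\cup([n]\times L(B_c))\bigr),
\]
where $I$ ranges over the sets of three rows, $J$ over the sets of at most three edges at $v$, and $c\in J$.
\end{proposition}

\begin{pf}
The formula $\pi(X)=\text{const}\cdot\prod_{i,e}w_e(X_i(S_e))$ makes sense for any row sums. Let $\Omega^*$ be the set of tables of positive weight with column sums $\bt$ and row sums $\tau\mathbf 1-e_i+e_j$, for some $i,j$. It contains $\Omega$.

We first define a repair map $\rho:\Omega^*\to\Omega$, equal to the identity on $\Omega$. Suppose $i\ne j$. In a fixed order of the edges at $v$, take the first edge $g$ with $X_j(S_g)>X_i(S_g)$. Continue away from $v$ along edges satisfying this inequality until a leaf is reached. This is possible because the count on an edge is the sum of the counts on the next edges. Move one copy of that item from row $j$ to row $i$. By (\ref{eq:lc}), $\pi(\rho X)\ge\pi(X)$. Each table has at most $n^2d$ preimages. Hence for $f\ge0$,
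\begin{equation}\label{eq:repair}
\sum_{X\in\Omega^*}\pi(X)f(\rho X)\le n^2d\ \EE f.
\end{equation}

Now fix the columns outside $L(B)$. For an edge $c$ at $v$, put $Y_{ic}=X_i(S_c)$ and $L_c=L(B)\cap S_c$. Then $L_c=L(B_c)$, unless $c$ ends at a leaf, in which case $L_c$ is that leaf. Let $W_c(y)$ be the total weight, on $c$ and the edges beyond it, of all ways to fill the columns $L_c$ with the prescribed column sums and with $Y_c=y$. The total weight of the tables with a given $Y$ is proportional to $\prod_cW_c(Y_c)$.

Each $W_c$ is a Lorentzian weight, by a convolution argument as in Br\"and\'en et al.\ (2023). Describe row $i$ by the numbers $\tau-X_{ip}$, $p\in L_c$, together with $Y_{ic}$. Their sum is constant, and the weight of the row is a Lorentzian weight in these coordinates by (L4). Convolve over the rows, sharing the coordinates indexed by $L_c$ and keeping the coordinates $Y_{ic}$ separate. Fixing the shared coordinates at $n\tau-t_p$ gives $W_c$, so (L3) applies.

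Let $\Phi(Y)$ be the weighted mean of $F\circ\rho$ over the tables with the fixed columns and the given $Y$, and let it be arbitrary if there are none. Apply Proposition \ref{prop:table} with $r=\tau\mathbf 1$. Multiply by the normalizing constant of $\pi$ and sum over the values of the fixed columns. The left side becomes $V(B)$.

Consider a term on the right, with indices $i,j,j',c$. Its two arguments differ only in column $c$. So we can draw tables $X,X'$ from the two conditional distributions in such a way that they agree outside the columns $L_c$. If $c$ ends at a leaf, they differ only in rows $j,j'$. Let $I$ be a set of three rows containing $i,j,j'$. Let $J$ consist of $c$ and the first edges of the two repairs, where repairs are needed. Then $\rho X$ and $\rho X'$ lie in one class of
$U=(I\times S_J)\cup([n]\times L(B_c))$. Writing $F_U$ for the mean of $F$ on the $U$-class, we get
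\[
(F(\rho X)-F(\rho X'))^2\le2(F-F_U)^2(\rho X)+2(F-F_U)^2(\rho X').
\]
Bound $(F-F_U)^2$ by its sum over all possible $J$. By Jensen's inequality and (\ref{eq:repair}), the terms with given $i,j,j',c$ add up to at most $4n^2d\sum_JD(U)$. There are at most $d$ edges at $v$, so the number of choices of $i,j,j',c,J$ is polynomial in $N$.
\end{pf}

\subsection{Sorted values are the most likely}

The discrete Pr\'ekopa--Leindler inequality (Klartag and Lehec, 2019; see also Halikias et al., 2021) states the following. If nonnegative functions on $\ZZ^k$ satisfy
\[
f_1(x)f_2(y)\le f_3(\lfloor(x+y)/2\rfloor)\,f_4(\lceil(x+y)/2\rceil)
\]
for all $x,y$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$. In particular, property (\ref{eq:mid}) is preserved when $\psi$ is summed over some of its coordinates.

Call an order of the items {\em compatible} if every edge of $T$ has a side which is an interval. For example, a depth-first order from any vertex is compatible. Fix such an order and some positions in $\{0,\dots,d\}$. The {\em profile} of three given rows, numbered $1,2,3$, is the array $y$ of their partial sums at these positions, with one column for each position. For $i<j$, let $\sigma_{ij}y$ be obtained by replacing rows $i$ and $j$ of $y$ by the floor and the ceiling of their average.

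\begin{lemma}\label{lem:sort}
{\rm(i)} In every $\{i,j\}$-class, the profile $\sigma_{ij}y$ has probability at least that of $y$.

{\rm(ii)} Applying $\sigma_{12},\sigma_{13},\sigma_{23}$ cyclically for $27\tau^2$ steps takes every profile to the unique profile $y^*$ with the same column sums and with $y^*_1\le y^*_2\le y^*_3\le y^*_1+1$ in every column.
\end{lemma}

\begin{pf}
(i) In the class, the partial sums $\eta$ of row $i$ have weight proportional to $\psi(\eta)=h(\eta)h(H-\eta)$, where $H$ is fixed. This function satisfies (\ref{eq:mid}). So does its marginal $\Psi$ on the chosen positions. Let $\bar H$ be the restriction of $H$ to those positions. Exchanging the rows shows that $\Psi(\zeta)=\Psi(\bar H-\zeta)$. Hence
\[
\Psi(\zeta)^2=\Psi(\zeta)\Psi(\bar H-\zeta)\le\Psi(\lfloor\bar H/2\rfloor)\Psi(\lceil\bar H/2\rceil)=\Psi(\lfloor\bar H/2\rfloor)^2.
\]

(ii) The columns evolve separately. For one column, $3\sum_i(y_i-i/3)^2$ lies between $0$ and $9\tau^2$. Given $y_i+y_j$, it is minimized exactly when $y_j-y_i\in\{0,1\}$, so it drops by a positive integer whenever the column changes. A column unchanged during a whole cycle satisfies the stated inequalities, and these determine it from its sum.
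\end{pf}

\subsection{Reduction to three rows}

\begin{lemma}\label{lem:glue}
If the block $B$ has at most two boundary edges and $|I|=3$, then
\[
D\bigl((I\times[d])\cup([n]\times L(B))\bigr)\le6(\tau+1)^4\,(D_I+V(B)).
\]
\end{lemma}

\begin{pf}
The claim is trivial if $B$ is empty or has no boundary edge. Otherwise let $S',S''$ be the sets of items beyond the boundary edges, with $S''=\emptyset$ if there is only one. There is a compatible order which lists $S'$, then $L(B)$, then $S''$. For one boundary edge take a depth-first order. For two, follow the path between them and list each branch leaving the path in depth-first order. Consider the profile of the rows $I$ at the two ends of $L(B)$. It records $X_i(S')$ and $X_i(S'')$ for $i\in I$.

Let $U$ be the set of positions in the statement, and let $\cC$ be a $U$-class. The column sums of the profile are constant on $\cC$. Let $\Sigma\subset\cC$ be the set where the profile is $y^*$. There are at most $\kappa=(\tau+1)^4$ profiles with these column sums. By Lemma \ref{lem:sort}, $\Sigma$ has conditional probability at least $1/\kappa$ in every $I$-class contained in $\cC$. Let $G$ be the function which averages $F$ on the $I$-classes. For every $a$,
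\[
\sum_{X\in\cC}\pi(X)(G(X)-a)^2\le\kappa\sum_{X\in\Sigma}\pi(X)(G(X)-a)^2.
\]

On $\Sigma$ the counts $X_i(S')$ and $X_i(S'')$ are fixed for all $n$ rows. Given $\Sigma$, the columns in $L(B)$ are therefore independent of the other columns. On $\cC$ the function $G$ depends only on the columns in $L(B)$. So $G$ has the same mean on all the $[n]\times L(B)$-classes which make up $\Sigma$. Take this mean for $a$ and sum over $\cC$. Displaying the function in the notation, we obtain $D(U;G)\le\kappa V(B;G)$.

Finally $\EE(F-G)^2=D_I$. Hence $D(U;F)\le2D_I+2D(U;G)$ and $V(B;G)\le2V(B;F)+2D_I$, which gives the claim.
\end{pf}

By Proposition \ref{prop:vertex} and Lemma \ref{lem:glue}, if every $B_c$ has at most two boundary edges, then
\begin{equation}\label{eq:rec}
V(B)\lesssim\max_cV(B_c)+\max_{|I|=3}D_I.
\end{equation}

\subsection{Reduction from three rows to two}

Fix $\tau$. Let $R(T)$ be the least constant such that $\Var F\le R(T)\,\cE$ for $n=3$, for all log-concave weights on $T$, all $\bt$ and all $F$. Let $v$ be an inner vertex. If the edge $c$ joins $v$ to an inner vertex, let $T_c$ be the tree formed by $c$ and everything beyond it, with $v$ regarded as a new item. It has at most $d$ leaves. If $c$ ends at a leaf, put $R(T_c)=0$.

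\begin{proposition}\label{prop:three}
$1+R(T)\lesssim1+\max_cR(T_c)$.
\end{proposition}

\begin{pf}
Let $n=3$. Proposition \ref{prop:vertex}, applied to the block of all inner vertices, gives $\Var F\lesssim\max_JD([3]\times S_J)$. Fix $J$ and put $S_0=[d]\setminus S_J$. Take a depth-first order from $v$ which lists the sets $S_c$, $c\in J$, first. Use the profile at the ends of these sets. It takes at most $\kappa=(\tau+1)^6$ values. Given the profile, the parts of the table in $S_0$ and in the sets $S_c$, $c\in J$, are independent. This remains true when one row is also given.

A {\em step} for the pair $i<j$ replaces a table with profile $y$ by a sample from $\pi$, conditioned on having the same remaining row and the profile $\sigma_{ij}y$. By Lemma \ref{lem:sort}(i), this is well defined, and it maps the restriction of $\pi$ to the profile $y$ to a measure dominated by the restriction of $\pi$ to the profile $\sigma_{ij}y$. Iterate and then sum over the initial profile. If the initial table has distribution $\pi$, every later distribution is at most $\kappa\pi$. A step stays in one $\{i,j\}$-class, so the mean square change of $F$ in one step is at most $4\kappa D_{\{i,j\}}\le4\kappa\cE$.

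Let $X,X'$ have distribution $\pi$, agree on $S_0$, and be conditionally independent given this common part. Then
\[
D([3]\times S_J)=\tfrac12\EE(F(X)-F(X'))^2.
\]
Apply the $27\tau^2$ steps of Lemma \ref{lem:sort}(ii) to both tables. The row totals on $S_0$ correspond to the last column of the profile, which evolves on its own. So the distribution of the new part in $S_0$ depends only on the old part in $S_0$, and we can keep these parts equal throughout.

Both tables end in the set $\Sigma$ of tables with profile $y^*$, and they agree on $S_0$. The mean square difference of their final values of $F$ is therefore at most $4\kappa\,\EE[\mathbf 1_\Sigma\Var(F\mid\text{profile, columns in }S_0)]$. The triangle inequality and the Efron--Stein inequality for the independent parts give
\begin{equation}\label{eq:es}
D([3]\times S_J)\lesssim\cE+\sum_{c\in J}\EE\bigl[\mathbf 1_\Sigma\Var(F\mid\text{columns outside }S_c)\bigr].
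\end{equation}

Fix $c\in J$ and a $[3]\times S_c$-class $\Omega_0\subset\Sigma$. Let $\Var_0$ and $\cE_0$ be the variance and the form $\cE$ for the conditional distribution on $\Omega_0$. We claim that
\begin{equation}\label{eq:branch}
\Var_0F\le(1+R(T_c))\,\cE_0(F).
\end{equation}
If $c$ ends at a leaf, $\Omega_0$ is a single table. Otherwise merge the items outside $S_c$ into the new item of $T_c$. Since the profile is $y^*$, the three counts $X_i(S_c)$ differ by at most one. Replace $w_c$ by the indicator of the values they take. This embeds $\Omega_0$ in a sample space $\Omega'$ of a model on $T_c$. If the three counts are equal, then $\Omega_0=\Omega'$ and (\ref{eq:branch}) follows.

Otherwise exactly two counts are equal, say those of rows $1$ and $2$. Then $\Omega'$ consists of three copies of $\Omega_0$, obtained by permuting rows. Let $F_0$ be the average of $F$ and its image under the exchange of rows $1$ and $2$. Then $\Var_0F\le\cE_0(F)+\Var_0F_0$, and $\cE_0(F_0)\le\cE_0(F)$ by convexity.

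Extend $F_0$ to a function on $\Omega'$ invariant under all row permutations. Its variance is $\Var_0F_0$. A two-row class of $\Omega'$ either lies in one copy, or consists of two halves exchanged by swapping those rows, and the extension has the same mean on both halves. So its form $\cE$ equals $\cE_0(F_0)$. Thus $\Var_0F_0\le R(T_c)\cE_0(F_0)$, which proves (\ref{eq:branch}).

The sum of $\pi(\Omega_0)\cE_0(F)$ over the classes is at most $\sum_{|I|=2}D(I\times S_c)\le\cE$. The proposition now follows from (\ref{eq:es}).
\end{pf}

\subsection{Proof of Theorem 1}

Start with the block of all inner vertices. In one round, remove a vertex from every current block and pass to the components. We claim that all vertices can be removed in at most $2\ell$ rounds, with every block having at most two boundary edges.

Always removing the largest group keeps at most one boundary edge, and the number of rounds is the depth. For the logarithmic bound, recall that a block has a centroid, whose removal leaves components of at most half its size. If the block has at most one boundary edge, remove a centroid. If it has two, consider the path in the block between them, and remove the vertex of this path nearest to a centroid. Each component then has at most two boundary edges. Each has at most half the size, except possibly the one containing the centroid. That component has one boundary edge and is halved in the next round. So $2(1+\log_2M)$ rounds suffice, and the claim holds.

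Take $N=n\tau$. For $n=2$ we have $\Var F=\cE$. For $n\ge3$, iterating (\ref{eq:rec}) through the rounds gives $\Var F\le N^{O(\ell)}\max_{|I|=3}D_I$. The inner vertices of the trees $T_c$ are exactly the components left by removing $v$. So iterating Proposition \ref{prop:three} through the same rounds gives $R(T)\le N^{O(\ell)}$. An $I$-class with $|I|=3$ is a sample space of the same model with three rows, whence $D_I\le R(T)\cE$. We conclude that
\[
\Var F\le N^{O(\ell)}\cE,
\]
which is the assertion for the pair chain.

For the exchange chain, fix a two-row class and let $r$ be the sum of its two rows. Apply Proposition \ref{prop:table} to $d\times2$ tables with row sums $r$. Take $W_1(\ba)=h(\ba)h(r-\ba)$ on selections, and let $W_2$ be the indicator of the selections. Both are Lorentzian weights by (L4). Let $\Phi$ be the value of $F$ determined by the first column. The terms with $c=2$ vanish, and those with $c=1$ are exchanges. Summing over the classes gives
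\[
\cE\lesssim\sum\min\{\pi(X),\pi(X')\}(F(X)-F(X'))^2,
\]
where the sum is over tables differing by one exchange. Each exchange is proposed with probability at least $(nd)^{-2}$, so the assertion follows.

For the sorting chain, let $F$ depend only on the frequency vector. Sorting rows $i,j$ gives the same result everywhere in an $\{i,j\}$-class. Hence
\[
D_{\{i,j\}}\le\sum_{\bx}\bar\pi(\bx)\sum_{\bx'}(F(\bx)-F(\bx'))^2,
\]
where $\bx'$ runs over the results of one sorting move. By (\ref{eq:mid}) sorting does not decrease the product of the weights $h$, and it multiplies $\prod_\ba x(\ba)!$ by at most $n^2$. So the move is accepted with probability at least $n^{-2}$. It is proposed with probability at least $\nu^{-2}$. This gives the last assertion. \hfill Q.E.D.

\section{Examples with crossing restrictions}

We now show that nestedness cannot be dropped. The obstruction is the coexistence of two phases, as in the example of Gore and Jerrum (1999) for the Potts model.

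\begin{theorem}\label{thm:slow}
There are constants $\delta,\gamma>0$ with the following property. For infinitely many $n$ there are a Segre--Veronese configuration with $d,\tau=O(n^2)$, log-concave weights and a statistic $\bt$, such that every chain which is reversible for $\pi$ or $\bar\pi$ and changes at most $\delta n$ selections per step has relaxation time at least $e^{\gamma n}$. Either of the following can be required in addition.
\begin{enumerate}
\item[\rm(a)] $h\equiv1$ on $A$, the depth is three, and each group crosses at most one other group.
\item[\rm(b)] There are only two groups apart from $[d]$ and the singletons.
\end{enumerate}
\end{theorem}

\begin{pf}
Let $n$ be a large multiple of $2^{16}$. Put $\varepsilon=2^{-10}$, $b=1-\varepsilon$ and $m=bn^2$. We first describe a {\em unit} of items and its {\em deviation}, which is a vector in $\{-1,0,1\}^n$ with sum zero.

For (b), a unit is one item with total $n$, and with weights $n^{-3/2},1,n^{-3/2}$ on the counts $0,1,2$. Its deviation is its column minus $\mathbf 1$. A deviation with $k$ positive entries has weight $n^{-3k}$.

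For (a), a unit consists of three consecutive pairs $Q_1,Q_2,Q_3$ of items, each item being chosen at most once. We require $\ba(Q_1\cup Q_2)=\ba(Q_2\cup Q_3)=2$. The two items of each pair have totals $1$ and $n-1$. For one pair $Q$, the vector $(X_i(Q)-1)_i$ is zero in $n$ ways and equals each $e_i-e_j$, $i\ne j$, in one way. The restrictions force the three vectors to have the form $\xi,-\xi,\xi$. The deviation $\xi$ is the vector of counts of the unit minus $3\cdot\mathbf 1$. Relative to $\xi=0$, each $e_i-e_j$ has weight $n^{-3}$.

In both cases take three consecutive sets $G_1,G_2,G_3$ of $m$ units each. Add one last item, with total $n$ and constant weight on the counts $0,1,2$. Require the counts of $G_1\cup G_2$ and of $G_2\cup G_3$ to equal their averages over the rows. Here $\tau=9m+1$ in case (a) and $\tau=3m+1$ in case (b). Reverse the signs of the deviations in $G_2$. The restrictions then say that in every row, the sums of the deviations over $G_1$, $G_2$ and $G_3$ have a common value in $\{-1,0,1\}$.

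Call a row {\em active} if it has a nonzero deviation in some unit. Let $Z_k$ be the weight of the tables with exactly $k$ active rows, normalized so that $Z_0=1$.

We first bound $Z_k$ from above for small $k/n$. Mark a positive deviation in row $i$ by $x_i$ and a negative one by $y_i$. The generating function of a unit is coefficientwise at most $\exp(n^{-3}\sum x_i\sum y_i)$. That of $G_q$ is therefore at most
\[
\exp\Bigl(\frac bn\sum x_i\sum y_i\Bigr)=\EE\exp\Bigl(\zeta_q\sum x_i+\bar\zeta_q\sum y_i\Bigr),
\]
where $\zeta_1,\zeta_2,\zeta_3$ are independent circular complex normal variables with $\EE|\zeta_q|^2=b/n$. Expand, take absolute values, and sum over the permitted numbers of positive and negative deviations in each active row. This gives $Z_k\le\binom nk\EE\phi^k$, where
\[
\phi=\prod_qI_0(2|\zeta_q|)+2\prod_qI_1(2|\zeta_q|)-1,\qquad I_j(2u)=\sum_{p\ge0}\frac{u^{2p+j}}{p!\,(p+j)!}.
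\]
Put $s=\sum_q|\zeta_q|^2$. We have $I_j(2u)\le u^je^{u^2}$, $2\prod_q|\zeta_q|\le s^{3/2}$ and $\sqrt s\le\varepsilon+256s$. Hence
\[
\phi\le se^s(1+\sqrt s)\le(1+\varepsilon)se^{257s}.
\]
The variable $ns/b$ has the gamma distribution with shape three. For $257k<n$ it follows that
\[
Z_k\le(k+2)^2\,\frac{(1-\varepsilon^2)^k}{(1-257k/n)^{k+3}}.
\]
Take $\delta=2^{-31}$. For $k\le2\delta n$ we have $257k/n\le\varepsilon^2/2$, and so $Z_k\le2(k+2)^2(1-\varepsilon^2/2)^k$. Therefore
\begin{equation}\label{eq:neck}
\sum_{\delta n\le k\le2\delta n}Z_k\le\tfrac12e^{-\gamma n}
\end{equation}
for some $\gamma>0$ and all large $n$.

Next we exhibit a heavy set of tables with many active rows. Put $r=n/2^{16}$, $a=64r$, $K=a+r$ and $k=3a+2r=194r$. For each $q$, choose $a$ rows with one positive and one negative deviation in $G_q$ and no others. Choose $r$ rows with just one positive deviation in each $G_q$, and $r$ rows with just one negative deviation in each $G_q$. These disjoint sets of rows can be chosen in at least $n^ke^{-k^2/n}/(a!^3r!^2)$ ways.

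In each $G_q$, match the $K$ positive deviations to the $K$ negative ones, never matching two in the same row. There are at least as many matchings as derangements, hence at least $K!/3$. Place the matched pairs in distinct units, which can be done in at least $m^K/2$ ways. Each pair has weight $n^{-3}$. Using $3K=k+r$, $K!/a!\ge a^r$ and $r!\le r^r$, we get
\[
Z_k\ge6^{-3}e^{-k^2/n}\,b^{3K}\Bigl(\frac{a^3}{nr^2}\Bigr)^r\ge6^{-3}\bigl(e^{-0.58}\,e^{-0.2}\cdot4\bigr)^r\ge1
\]
for large $n$. Note that $k>2\delta n$.

Let $\Gamma$ be the event that fewer than $\delta n$ rows are active. It depends only on the frequency vector. With $Z=\sum_kZ_k$, both $\Gamma$ and its complement have probability at least $1/Z$, so $\Var\mathbf 1_\Gamma\ge1/(2Z)$. A step which leaves $\Gamma$ lands in the range of (\ref{eq:neck}). In equilibrium such a step has probability at most $e^{-\gamma n}/(2Z)$. Taking $F=\mathbf 1_\Gamma$ in the definition of the relaxation time proves the theorem.
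\end{pf}

\section{Some discussions}

Aoki et al.\ (2010) remarked that the linear order of the items, on which their Gr\"obner basis depends, has little statistical meaning. Theorems 1 and 2 separate its role from that of the hierarchy of groups. Intervals are enough for connectivity, whereas the bound on the running time comes from the tree. The proof uses many compatible orders of the same tree.

The sharp bound of Fu et al.\ (2026) does not extend to our models, even at depth one. For three rows that bound says that the pair chain has spectral gap at least $1/3$. Take $n=d=\tau=3$ and $\bt=(3,3,3)$, and give each item the weights $1/5,1,1/5$ on the counts $0,1,2$. Let $f$ be the indicator that a row differs from $(1,1,1)$. Then $\EE[f(X_2)\mid X_1]$ equals $6/631$ if $f(X_1)=0$ and $27/52$ if $f(X_1)=1$. The difference $\lambda$ of these numbers exceeds $1/2$. After centering, $\sum_if(X_i)$ is an eigenfunction with eigenvalue $(1+2\lambda)/3>2/3$.

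Two questions remain. For unbounded depth we have proved only a quasi-polynomial bound, and we do not know whether $\ell$ can be removed from the exponent. Also, the constant $C$ given by the proof is large, so Theorem 1 is not a practical rule for the length of a run. It would be useful to find the true exponent for the unweighted models of depth three.

\end{document}
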